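\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tb}{t_{budget}}

\begin{document}

\title{Sharp bounds on the optimal frequencies of parallel workloads\\ with mixed memory intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under global DVFS (Dynamic Voltage and Frequency Scaling) all cores of a chip share one clock, and the frequency that minimizes energy under a deadline changes with the set of running tasks. Trehan, Vandierendonck, Karakonstantis and Nikolopoulos bounded the ratio of two such frequencies when all tasks have the same memory intensity, and left different intensities for future work. This article gives sharp bounds for different intensities in the same platform model, which has continuous frequencies, free frequency changes and a fixed memory latency. For two arbitrary phases of an execution, we determine the range of the ratio in terms of the core counts, the share of static power and the spread of the intensities. When the tasks of one phase are a proper subset of those of the other, we find a sharp range that does not depend on the intensities at all. Without containment, no such range exists. For equal intensities, we also determine the range over all deadlines on a fixed platform whose static power has a positive constant term. Finally, we consider fork-join applications whose sections fit on the chip. There, containment holds within each section of every jointly optimal solution. If the intensities are positive, a small linear program yields a schedule and frequencies that meet the deadline with at most $1+\varepsilon$ times the least energy.
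\end{abstract}

\section{Introduction}
A multicore processor saves energy by lowering its clock frequency and pays for the saving in running time. We study the \emph{server problem}, in which an application has to meet a deadline with as little energy as possible. The application is a graph of dependent tasks, and the chip uses global DVFS, so that one frequency applies to all cores at any moment.

The best frequency depends on how many cores are busy. Suppose that dynamic power grows as $f^\alpha$, and let $q\le1$ be the ratio of the dynamic power with $n$ active cores to that with $m\ge n$ active cores at the same frequency. Gerards, Hurink and Kuper~\cite{GHK} showed that, without memory accesses, the optimal frequencies satisfy $f_m/f_n=q^{1/\alpha}$. Trehan et al.~\cite{TVKN} added memory stalls and the dynamic power of idle cores to the model. Their main theorem states that
\begin{equation}\label{Old}
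 q^{1/\alpha}\le \frac{f_m}{f_n}\le 1,
 \qquad\text{and without static energy}\qquad
 q^{1/\alpha}\le \frac{f_m}{f_n}\le q^{1/(\alpha+1)} .
\end{equation}

This result has two limitations. Any amount of static power raises its upper bound to $1$, so that it no longer guarantees any slowdown in parallel regions. More importantly, it requires every task to make the same number of memory accesses per cycle. Removing that assumption is the question with which~\cite{TVKN} ends. The difficulty is that tasks of different memory intensities respond differently to the shared clock. A change of frequency alters which parts of the tasks overlap, and the parallelism vector on which both earlier analyses rest is no longer defined.

In this article every task has its own memory intensity. We compare the optimal frequencies $f_B$ and $f_A$ of two phases that run sets $B$ and $A$ of $n\le m$ tasks. The bounds are easiest to read without static power. If the intensities differ by at most a factor $\rho$, then
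\[
 \min\{q^{1/\alpha},(q/\rho)^{1/(\alpha+1)}\}\le \frac{f_A}{f_B}\le (q\rho)^{1/(\alpha+1)} .
\]
If $B\subsetneq A$, as happens when some tasks finish and none start, then for \emph{arbitrary} intensities
\[
 q^{1/(\alpha-1)}<\frac{f_A}{f_B}<\min\Big\{1,\Big(\frac{2\alpha q}{\alpha-1}\Big)^{1/(\alpha+1)}\Big\}.
\]
Theorem~\ref{Range} gives the exact endpoints for every share of static power, and Theorem~\ref{Sharp} shows that none of them can be improved. For equal intensities, Theorem~\ref{Range} contains both parts of~\eqref{Old} and strictly lowers the upper bound $1$ whenever $n<m$.

\paragraph{Related Work:}
The closest work is~\cite{TVKN}. We take from it the platform model, and also the idea of locating an optimal ratio between the zeros of the separate terms of a stationarity equation. We are not aware of a later strengthening of~\eqref{Old}. For independent tasks without memory accesses, Yang, Chen and Kuo~\cite{YCK} showed that the cores should start together and that the shared speed should rise as they fall idle. Section~\ref{Selection} extends this structure to mixed intensities. For local DVFS, Pruhs, van Stee and Uthaisombut~\cite{PSU} showed that an optimal schedule draws constant total power, and Lemma~\ref{Effective} is a conservation law of the same kind. Aydin, Devadas and Zhu~\cite{ADZ} optimized the speeds of tasks with different off-chip workloads on one processor, where each task can have its own speed. On chips with a shared clock, Devadas and Aydin~\cite{DA} studied a global energy-efficient frequency for concurrent tasks, and Merkel and Bellosa~\cite{MB} studied memory-aware scheduling experimentally. Linear and mixed integer programs over the time spent at each frequency appear in Rountree et al.~\cite{RL} and in Guermouche et al.~\cite{GTPJ}. The latter also describe an execution by its sets of concurrent tasks, as we do.

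\paragraph{Outline of the paper:}
Section~\ref{Model} sets up the model, and Section~\ref{Optimization} characterizes optimal executions by task prices. Section~\ref{Frequencies} proves the bounds on the frequency ratio and their sharpness. Section~\ref{Selection} treats fork-join applications, and Section~\ref{Conclusion} lists open questions. Three proofs are given in the appendix.

\section{Model}\label{Model}
We use the model of~\cite{TVKN}, except that the memory intensity belongs to a task and not to the whole application.

\paragraph{Application:}
There are $N$ tasks, partially ordered by precedence, and a common deadline $\tb$. Task $i$ needs $cw_i>0$ compute cycles and makes $d_i\ge0$ memory accesses per compute cycle, spread evenly over its execution. We call $d_i$ its \emph{memory intensity}. A \emph{fork-join} application is a sequence of \emph{sections}. The tasks of a section are independent, and all of them precede all tasks of the later sections.

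\paragraph{Computing Platform:}
The chip has $M>1$ identical cores. Their common frequency may take any nonnegative value and may change at any time at no cost. A memory access takes time $t_a>0$, so task $i$ has a \emph{stall time} of $\tau_i=d_it_a$ per compute cycle. At frequency $f$ it completes compute cycles at the rate
\[
 r_i(f)=\frac{f}{1+\tau_if}.
\]
This function is concave and strictly increasing, the quotient $r_i(f)/f^\alpha$ has a negative derivative for $\alpha\ge2$, and
\begin{equation}\label{Rates}
 r_i(f)-fr_i'(f)=\tau_if^2r_i'(f),\qquad f^2r_i'(f)=r_i(f)^2 .
\end{equation}

\paragraph{Power:}
An idle core draws a fraction $K\in[0,1)$ of the dynamic power of an active one. With $m$ active cores the chip draws
\[
 p_m(f)=m'c_1f^\alpha+c_2f+c_3,\qquad m'=m+K(M-m),
\]
where $\alpha\ge2$, $c_1>0$ and $c_2,c_3\ge0$. The last two terms form the static power. A prime on a core count always has the above meaning. With $\kappa=(1-K)c_1$ we have $p_m(f)=p_0(f)+m\kappa f^\alpha$. Energy is counted until the application completes.

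\paragraph{Parallelism and Energy-Performance model:}
A \emph{schedule} is a sequence $A_1,\dots,A_L$ of nonempty sets of at most $M$ tasks in which every task appears. If $i$ precedes $j$, every set containing $i$ must come before every set containing $j$. The schedule is \emph{non-preemptive} if the sets containing any one task are consecutive.

An \emph{execution} of a schedule consists of consecutive time intervals $I_1,\dots,I_L$, possibly of length zero, and a measurable frequency function $\phi\ge0$ of finite energy. Its energy, its duration and the progress of task $i$ are
\[
 E=\sum_k\int_{I_k}p_{|A_k|}(\phi),\qquad t=\sum_k|I_k|,\qquad
 y_i=\sum_{k:\,i\in A_k}\int_{I_k}r_i(\phi).
\]
A \emph{phase} is a set $A_k$ with $|I_k|>0$. By Jensen's inequality, replacing $\phi$ by its mean on each interval neither raises $E$ nor lowers any $y_i$.

\section{Energy Optimization}\label{Optimization}
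The problem is
\begin{equation}\label{Problem}
 \text{minimize } E\qquad\text{subject to}\quad t\le\tb,\quad y_i\ge cw_i\ \text{ for all } i .
\end{equation}
An execution is \emph{optimal} if it solves~\eqref{Problem} among the executions of its own schedule. It is \emph{jointly optimal} if it does so among the executions of all schedules.

Our bounds need only the weaker property. They therefore apply to the best execution over all schedules, over the non-preemptive ones, or over those with a prescribed assignment and order of tasks on the cores. Allowing $y_i>cw_i$ changes none of these three optima. Indeed, we can remove a task at the moment it finishes, splitting an interval there and deleting any intervals left empty, and this saves energy.

The problem of~\cite{TVKN} is a special case. It prescribes the number $w_m$ of cycles during which $m$ cores are active, with one stall time $\tau$ for all tasks. For each $w_m>0$, form a section of $m$ tasks of workload $w_m$, and let the schedule be the sequence of sections. With constant frequencies and no surplus progress, neither of which loses anything, \eqref{Problem} becomes exactly that problem.

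Given a price $\lambda\ge0$ for time and prices $\mu_i\ge0$ for progress, put $\Lambda=c_3+\lambda$. For a set $C$ of at most $M$ tasks, define
\[
 H_C(f)=p_{|C|}(f)+\lambda-\sum_{i\in C}\mu_ir_i(f)\qquad(f\ge0).
\]
This function is strictly convex, and $H_C(0)=\Lambda$. It can also be written as
\begin{equation}\label{Surplus}
 H_C=H_\emptyset-\sum_{i\in C}h_i,\qquad h_i(f)=\mu_ir_i(f)-\kappa f^\alpha .
\end{equation}

\begin{lemma}\label{Prices}
\begin{enumerate}
\item For every optimal execution there are prices with $\Lambda>0$ such that $H_{A_k}\ge0$ for all $k$. During a phase $A$, the frequency equals almost everywhere the unique zero $f_A>0$ of $H_A$, and $H_A'(f_A)=0$. If $\lambda>0$, then $t=\tb$.
\item Suppose that, for some prices, an execution has $t=\tb$ and $y_i=cw_i$ for all $i$, and runs each phase $A$ at a zero of $H_A$. Then no feasible execution whose phases $C$ all satisfy $H_C\ge0$ uses less energy.
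\end{enumerate}
\end{lemma}
\begin{proof}
Every execution satisfies
\begin{equation}\label{Lagrangian}
 E+\lambda t-\sum_i\mu_iy_i=\sum_k\int_{I_k}H_{A_k}(\phi).
\end{equation}
Hence the executions considered in part~2 have $E\ge\sum_i\mu_icw_i-\lambda\tb$, with equality for the given one. This proves part~2.

For part~1, the vectors $(E,t,y)$ of all executions of the schedule, feasible or not, form a convex cone. Stretching time scales such a vector, and joining the $k$th intervals of two executions for every $k$ adds their vectors. The constraints of~\eqref{Problem} can be satisfied strictly: replace the optimal $\phi$ by $\phi+1$ and then compress time slightly.

We apply the Lagrange multiplier theorem~\cite[Section 8.3]{Lu}. It states that if a convex function is minimized over a convex set under finitely many convex inequalities that can be satisfied strictly, then there are nonnegative multipliers for which each minimizer also minimizes the Lagrangian over the set and satisfies complementary slackness. Thus our execution minimizes~\eqref{Lagrangian} over the cone, and $\lambda>0$ implies $t=\tb$.

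A linear function that has a minimum on a cone has minimum zero. Executions that spend all their time in one set at one frequency now give $H_{A_k}\ge0$. It follows that $H_A(\phi)=0$ almost everywhere in each phase $A$ of the optimal execution. By strict convexity the zero is unique. If $\Lambda=0$, this zero is $f=0$ in every phase and no work is done, which is impossible. So $\Lambda>0$, and $f_A>0$ is an interior minimum of $H_A$.
\end{proof}

\section{Memory intensities and the optimal frequencies}\label{Frequencies}
We first show that each phase behaves as if its tasks had one common stall time. Define
\[
 G_m(f,\tau)=(\alpha-1)m'c_1f^\alpha+\tau\,(\alpha m'c_1f^{\alpha+1}+c_2f^2).
\]
For equal intensities and no static power, the first part of the next lemma is Lemma~2 of~\cite{TVKN}.

\begin{lemma}\label{Effective}
\begin{enumerate}
\item Every phase $A$ of an optimal execution satisfies $G_{|A|}(f_A,\tau_A)=\Lambda$, where $\tau_A$ is the mean of the $\tau_i$, $i\in A$, with weights proportional to $\mu_ir_i'(f_A)$.
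\item Consider a fork-join application whose $k$th section has $m_k\le M$ tasks, each of workload $w_k$ and stall time $\theta_k$. Suppose that $f_k>0$, that all $G_{m_k}(f_k,\theta_k)$ have the same value $\Lambda\ge c_3$, and that $\tb=\sum_kw_k(1/f_k+\theta_k)$. Then running each section in parallel at its frequency $f_k$ is jointly optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=|A|$ and $f>0$. The equation $H_A'(f)=0$ says that $\sum_{i\in A}\mu_ir_i'(f)=\alpha m'c_1f^{\alpha-1}+c_2$, which is positive. When it holds, \eqref{Rates} gives
\begin{equation}\label{Tangent}
 H_A(f)=H_A(f)-fH_A'(f)=\Lambda-(\alpha-1)m'c_1f^\alpha-f^2\sum_{i\in A}\mu_ir_i'(f)\tau_i=\Lambda-G_m(f,\tau_A).
\end{equation}
Part~1 now follows from Lemma~\ref{Prices}.

For part~2, put $\lambda=\Lambda-c_3$. Give the tasks of section $A_k$ the common price for which $H_{A_k}'(f_k)=0$. Then $H_{A_k}(f_k)=0$ by~\eqref{Tangent}, so $H_{A_k}\ge0$ by convexity. By~\eqref{Surplus}, for $C\subseteq A_k$ the function $H_C$ is a convex combination of $H_\emptyset$ and $H_{A_k}$, and is therefore nonnegative. Every set of every schedule lies within a section, so Lemma~\ref{Prices} applies.
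\end{proof}

For two phases $B$ and $A$ with $n=|B|\le m=|A|$, we write
\begin{equation}\label{Parameters}
 x=\frac{f_A}{f_B},\qquad q=\frac{n'}{m'},\qquad s=\frac{c_2f_B}{n'c_1f_B^\alpha}.
\end{equation}
The \emph{static share} $s$ is the frequency dependent static power divided by the dynamic power during phase $B$. It is zero when $c_2=0$. For $\sigma>0$, let $v(\sigma)$ and $u$ be the unique positive solutions of
\begin{align}
 \alpha v^{\alpha+1}+qsv^2&=q\sigma(\alpha+s),\label{Defv}\\
 (\alpha-1)u^{\alpha+1}+q(\alpha+1+2s)u&=2q(\alpha+s).\label{Defu}
\end{align}
The function $v$ is continuous and increasing. Comparing the two sides at $q^{1/\alpha}$ and at $1$ shows that $v(1)\ge q^{1/\alpha}$, and that $v(1)<1$ and $u<1$ when $n<m$.

\begin{theorem}\label{Range}
Let $B$ and $A$ be phases of an optimal execution of any application, with $|B|\le|A|$, and let $x,q,s$ be as in~\eqref{Parameters}.
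\begin{enumerate}
\item If $\rho\ge1$ and $d_i\le\rho\,d_j$ for all $i,j\in A\cup B$, then
\[
 \min\{q^{1/\alpha},\,v(1/\rho)\}\le x\le v(\rho).
\]
\item If $B\subsetneq A$, then for arbitrary memory intensities
\[
 q^{1/(\alpha-1)}<x<u<1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} By Lemma~\ref{Effective}, $G_m(f_A,\tau_A)=G_n(f_B,\tau_B)$. If the intensities in $A\cup B$ are all zero, this gives $x=q^{1/\alpha}$. Otherwise they are all positive. Put $z=\tau_Af_B>0$ and $\sigma=\tau_B/\tau_A\in[1/\rho,\rho]$. After division by $m'c_1f_B^\alpha$, the equation reads
\begin{equation}\label{Balance}
 (\alpha-1)(x^\alpha-q)+z\big[\alpha x^{\alpha+1}+qsx^2-q\sigma(\alpha+s)\big]=0 .
\end{equation}
Both terms increase strictly with $x$, and they vanish at $q^{1/\alpha}$ and $v(\sigma)$ respectively. So $x$ lies between these two numbers. The claim follows because $v(1/\rho)\le v(\sigma)\le v(\rho)$ and $q^{1/\alpha}\le v(\rho)$.

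\emph{Part 2.} Here we use the fact that the tasks of $B$ carry the same prices in both phases. Put
\[
 R=\sum_{i\in B}\mu_ir_i,\qquad S=\sum_{i\in A\setminus B}\mu_ir_i,\qquad \delta=(m-n)\kappa>0 .
\]
The difference $H_A(f)-H_B(f)=\delta f^\alpha-S(f)$ is at most zero at $f_A$ and at least zero at $f_B$. Hence
\[
 \frac{S(f_A)}{f_A^\alpha}\ge\delta\ge\frac{S(f_B)}{f_B^\alpha}.
\]
In particular $S\ne0$. Then $S(f)/f^\alpha$ is strictly decreasing, and so $f_A\le f_B$.

For the lower bound, the equations $H_A'(f_A)=H_B'(f_B)=0$ and the concavity of $R$ give
\[
 \alpha m'c_1f_A^{\alpha-1}+c_2=R'(f_A)+S'(f_A)>R'(f_B)=\alpha n'c_1f_B^{\alpha-1}+c_2 .
\]
This says that $x^{\alpha-1}>q$.

For the upper bound, combine $H_A(f_A)-f_AH_A'(f_A)=0$ with $S(f_A)-f_AS'(f_A)\ge0$ to get
\begin{equation}\label{Upper1}
 (\alpha-1)m'c_1f_A^\alpha\le\Lambda-R(f_A)+f_AR'(f_A).
\end{equation}
The equations $H_B(f_B)=H_B'(f_B)=0$ say that
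\begin{equation}\label{Upper2}
 \Lambda=R(f_B)-(1+s)n'c_1f_B^\alpha,\qquad f_BR'(f_B)=(\alpha+s)n'c_1f_B^\alpha .
\end{equation}
Thus $R\neq0$, and $f^2R'(f)$ is strictly increasing by~\eqref{Rates}. Consequently
\begin{equation}\label{Upper3}
 R(f_B)-R(f_A)+f_AR'(f_A)\le f_B^2R'(f_B)\Big(\int_{f_A}^{f_B}\frac{df}{f^2}+\frac1{f_A}\Big)=f_BR'(f_B)\Big(\frac2x-1\Big),
\end{equation}
with strict inequality if $x<1$. Substituting~\eqref{Upper2} and~\eqref{Upper3} into~\eqref{Upper1} yields
\[
 (\alpha-1)x^\alpha\le q\Big[(\alpha+s)\Big(\frac2x-1\Big)-1-s\Big].
\]
Multiplying by $x$ and comparing with~\eqref{Defu} gives $x\le u<1$. Therefore~\eqref{Upper3} is strict, and $x<u$.
\end{proof}

For equal intensities, part~1 gives the interval $[q^{1/\alpha},v(1)]$. Its upper end is $q^{1/(\alpha+1)}$ at $s=0$ and, for $n<m$, approaches $1$ only as $s\to\infty$. The two statements in~\eqref{Old} are thus its two extreme cases. Equations~\eqref{Defv} and~\eqref{Defu} also give
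\[
 v(\rho)\le\Big(q\rho\,\frac{\alpha+s}{\alpha}\Big)^{1/(\alpha+1)},\qquad
 u<\Big(2q\,\frac{\alpha+s}{\alpha-1}\Big)^{1/(\alpha+1)},
\]
so the exponent $1/(\alpha+1)$ survives any bounded static share. As an example, take $\alpha=3$, $K=0$, $n=1$, $m=64$ and $s=1$. Then~\eqref{Old} gives $[0.25,1]$, while part~1 gives $[0.25,0.377]$. For nested phases with arbitrary intensities, part~2 gives $(0.125,0.451)$.

To show that the theorem is sharp, we need the exact relation between nested phases. For $a\ge0$ put
\begin{align*}
 W(a)&=\alpha x^{\alpha-1}+qs-q(\alpha+s)\Big(\frac{1+a}{1+ax}\Big)^2,\\
 U(a)&=(\alpha-1)(q-x^\alpha)+q(\alpha+s)\,\frac{a(1-x)(1+x+2ax)}{(1+ax)^2}.
\end{align*}

\begin{lemma}\label{Nested}
If $B\subsetneq A$ are phases of an optimal execution, then
\begin{equation}\label{Relation}
 U(a)=b\,x^2\,W(a)
\end{equation}
for some $a$ in the convex hull of $\{\tau_if_B:i\in B\}$ and some $b$ in that of $\{\tau_if_B:i\in A\setminus B\}$.

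Conversely, let $1\le n<m\le M$, $s\ge0$, $0<x<1$ and $a,b\ge0$ satisfy~\eqref{Relation}. Take $c_1=1/m'$, $c_2=qs$ and $c_3=0$. Let $A$ consist of $m$ independent tasks, with stall time $a$ on a subset $B$ of size $n$ and stall time $b$ elsewhere. For suitable workloads and deadline, the schedule $(A,B)$ has a jointly optimal execution with $f_A=x$ and $f_B=1$.
\end{lemma}
The proof is in the appendix.

\begin{theorem}\label{Sharp}
Fix $M,K,\alpha$ and $1\le n\le m\le M$.
\begin{enumerate}
\item Let $s\ge0$ and $\rho\ge1$. Every interior point of the interval in part~1 of Theorem~\ref{Range} occurs as the ratio $x$ under the hypothesis of that part. If $n<m$, the same holds for every point of the open interval in part~2. In both cases the example has static share $s$, for suitable $c_1,c_2,c_3$, and is a jointly optimal non-preemptive execution.
\item Let $B$ and $A$ be sets of $n$ and $m$ independent tasks, neither containing the other. For any $c_1,c_2,c_3$, every $x>0$ occurs in an optimal execution of the schedule $(B,A)$, for suitable intensities, workloads and deadline.
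\end{enumerate}
\end{theorem}
\begin{proof}
Let $x$ be an interior point of the first interval. We solve~\eqref{Balance} with $z>0$ and $\sigma\in[1/\rho,\rho]$. If $x>q^{1/\alpha}$, take $\sigma=\rho$, and if $x<q^{1/\alpha}$, take $\sigma=1/\rho$. In both cases the first term and the bracket have opposite signs, which determines $z>0$. If $x=q^{1/\alpha}$, then $v(1/\rho)<x<v(\rho)$, and we take $\sigma$ with $v(\sigma)=x$ and $z=1$. For $c_1=1/m'$, $c_2=qs$ and $c_3=0$, equation~\eqref{Balance} says that $G_m(x,z)=G_n(1,\sigma z)$. Part~2 of Lemma~\ref{Effective} now gives the example.

Next let $q^{1/(\alpha-1)}<x<u$. These two inequalities give
\[
 W(0)=\alpha(x^{\alpha-1}-q)>0,\qquad
 \lim_{a\to\infty}xU(a)=2q(\alpha+s)-q(\alpha+1+2s)x-(\alpha-1)x^{\alpha+1}>0 .
\]
If $U(0)\ge0$, take $a=0$ and $b=U(0)/(x^2W(0))$. Otherwise $U$ has a zero $a>0$, and we take $b=0$. In both cases~\eqref{Relation} holds, and Lemma~\ref{Nested} gives the example.

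For part~2, pick $i\in A\setminus B$, $j\in B\setminus A$ and $\Lambda\ge\max\{c_3,G_m(x,0),G_n(1,0)\}$. Since $G$ increases without bound in $\tau$, there are stall times with $G_m(x,\tau_i)=G_n(1,\tau_j)=\Lambda$. Give all other tasks price zero, and choose $\mu_i,\mu_j$ so that $H_A'(x)=H_B'(1)=0$. By~\eqref{Tangent}, $H_A$ and $H_B$ have minimum zero at $x$ and at $1$ respectively. Run each phase for unit time at that frequency, let the workloads be the progress made, and let $\tb=2$. This execution is optimal by Lemma~\ref{Prices}.
\end{proof}

Both sides of~\eqref{Old} can therefore fail for mixed intensities. For $s=0$, its lower bound holds in general exactly when $\rho\le q^{-1/\alpha}$. Once $\rho>1/q$, the phase with more active cores can be the faster one.

The static share is measured at the optimum. In the setting of~\cite{TVKN} we can eliminate it and express the range through the platform and the intensity alone. Let all tasks have stall time $\tau>0$, and let $c_3>0$. Let $f_k^0>0$ solve $G_k(f_k^0,\tau)=c_3$. This is the optimal frequency for $k$ cores when there is no deadline~\cite[Lemma~1]{TVKN}. Put
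\[
 x_0=\frac{f_m^0}{f_n^0},\qquad x_\infty=q^{1/(\alpha+1)},\qquad
 \beta=\frac{c_2\tau}{m'c_1},\qquad
 \gamma(x)=\frac{(\alpha-2)(x^\alpha-q)}{\alpha\tau\,(q-x^{\alpha+1})}.
\]

\begin{theorem}\label{Platform}
Fix a platform with $c_3>0$, a common stall time $\tau>0$, and a parallelism vector with $w_n,w_m>0$ and $n<m$. As the deadline runs over all feasible values, the optimal ratios $f_m/f_n$ form an interval with upper endpoint $\max\{x_0,x_\infty\}<1$. Its lower endpoint is as follows.
\begin{enumerate}
\item If $\alpha=2$ or $c_2=0$, it is $\min\{x_0,x_\infty\}$.
\item Otherwise, the equation $(x^\alpha-q)\gamma(x)^{\alpha-2}=\beta(1-x^2)$ has a unique root $x_*$ in $(q^{1/\alpha},x_\infty)$. The lower endpoint is $x_*$ if $\gamma(x_*)\ge f_n^0$, and $x_0$ if not.
\end{enumerate}
In particular, the bound $f_m/f_n\le q^{1/(\alpha+1)}$ holds for all deadlines, with static energy included, if and only if
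\[
 (\alpha-1)n'c_1(f_n^0)^{\alpha-2}\ge c_2\tau\,x_\infty(1+x_\infty).
\]
\end{theorem}
The proof is in the appendix.

\section{Frequency Selection and Scheduling for fork-join workloads}\label{Selection}
Part~2 of Theorem~\ref{Range} assumes that two phases are nested. In fork-join applications, optimality itself forces this. Throughout this section the application is fork-join, each of its sections has at most $M$ tasks, and the deadline is feasible.

\begin{theorem}\label{ForkJoin}
Such an application has a jointly optimal execution that is non-preemptive and starts all tasks of a section together. In every jointly optimal execution, any two phases of the same section are nested. Hence part~2 of Theorem~\ref{Range} applies to any two different active sets within a section.
\end{theorem}
\begin{proof}
Consider the schedule that lists all nonempty subsets of the first section, then those of the second, and so on. By permuting intervals within sections, any execution becomes an execution of this schedule with the same $E$, $t$ and $y$.

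This schedule has an optimal execution. Take a minimizing sequence with constant frequencies $f_k$ on intervals of lengths $t_k$, and pass to a subsequence on which each $t_k$ converges and each $f_k$ converges in $[0,\infty]$. The products $t_kf_k^\alpha$ are bounded. So if $f_k\to\infty$, the progress $t_kr_i(f_k)\le t_kf_k$ tends to zero, and we give that interval length zero. The limit is feasible and optimal.

Now view any jointly optimal execution as an execution of this schedule. Lemma~\ref{Prices} gives $H_C\ge0$ for every nonempty subset $C$ of a section, and $H_\emptyset\ge\Lambda>0$. Let $A$ and $B$ be phases of one section with $f_A\le f_B$, and suppose that $i\in B\setminus A$. By~\eqref{Surplus},
\[
 h_i(f_B)=H_{B\setminus\{i\}}(f_B)\ge0,\qquad h_i(f_A)=-H_{A\cup\{i\}}(f_A)\le0 .
\]
The first inequality gives $\mu_i>0$, so $h_i(f)/f^\alpha$ has a negative derivative. It follows that $f_A=f_B$, $h_i(f_A)=0$ and $h_i'(f_A)<0$. Then $H_{A\cup\{i\}}=H_A-h_i$ vanishes at $f_A$ with a positive derivative, which contradicts $H_{A\cup\{i\}}\ge0$. Hence $B\subseteq A$.

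Running the phases of each section in order of decreasing size gives the non-preemptive execution.
\end{proof}

\paragraph{Frequency Selection:}
Suppose now that all intensities are positive, and let $\rho=\max_id_i/\min_id_i$. Let $f^*$ be the least constant frequency that meets the deadline, so that
\[
 \sum_{\text{sections }J}\ \max_{i\in J}\ cw_i\Big(\frac1{f^*}+\tau_i\Big)=\tb .
\]
It exists because the deadline is feasible and $r_i<1/\tau_i$. Let $f^0\ge0$ solve $G_1(f^0,\min_i\tau_i)=c_3$. We use $\hat f=\max\{f^*,f^0\}$ as a reference frequency.

\begin{lemma}\label{Window}
Every phase $A$ of a jointly optimal execution has $\hat f/\sqrt{M\rho}\le f_A\le\hat f\sqrt{M\rho}$.
\end{lemma}
The proof is in the appendix.

\begin{theorem}\label{LP}
Consider a fork-join application with sections of at most $M$ tasks, positive intensities and a feasible deadline, and let $0<\varepsilon\le1$. A linear program with $O(\alpha N\varepsilon^{-1}\log(M\rho))$ variables and constraints yields a non-preemptive execution that meets the deadline and uses at most $1+\varepsilon$ times the jointly optimal energy.
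\end{theorem}
\begin{proof}
Find $\hat f$ to within a factor of two by bisection. Cover the range in Lemma~\ref{Window} by a geometric grid $F$ of ratio $(1+\varepsilon)^{1/\alpha}$, so that $|F|=O(\alpha\varepsilon^{-1}\log(M\rho))$. For $f\in F$, let $\ell_{J,f}$ be the time that section $J$ spends at frequency $f$, and let $t_{i,f}$ be the part of this time during which task $i\in J$ is active. The program is
\begin{align*}
 \text{minimize}\quad&\sum_{J,f}p_0(f)\,\ell_{J,f}+\sum_{i,f}\kappa f^\alpha\,t_{i,f}\\
 \text{subject to}\quad&\sum_{J,f}\ell_{J,f}\le\tb,\qquad \sum_fr_i(f)\,t_{i,f}\ge cw_i,\qquad 0\le t_{i,f}\le\ell_{J,f}\quad(i\in J).
\end{align*}
Round the frequencies of a jointly optimal execution up to $F$ and keep its durations. This gives a feasible solution whose value is at most $1+\varepsilon$ times the optimal energy.

Conversely, take a solution of the program. In section $J$, use the frequencies in increasing order for the times $\ell_{J,f}$. Start all tasks together, stop each one when it finishes, and end the section with its last task. The constraints ensure that all tasks finish and that the deadline is met. The energy due to $p_0$ is at most the first sum. The remaining cost of task $i$ per cycle is $\kappa f^\alpha/r_i(f)$, which increases with $f$. The task receives the cheapest $cw_i$ cycles available in its section, so its cost is at most $\sum_f\kappa f^\alpha t_{i,f}$. The total energy is therefore at most the value of the solution.
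\end{proof}

\section{Conclusion and Future Work}\label{Conclusion}
We have determined how far apart two optimal frequencies can be under global DVFS when each task has its own memory intensity. The range widens with the spread of the intensities in general, but stays bounded when one active set contains the other. Our algorithm covers only fork-join applications whose sections fit on the chip, and we leave open how to choose a good schedule for a general task graph. Another natural step is to let the memory latency grow with contention between the cores.

\begin{thebibliography}{99}
\bibitem{ADZ} H.~Aydin, V.~Devadas and D.~Zhu. System-level energy management for periodic real-time tasks. In \emph{Proc.\ RTSS}, 2006.
\bibitem{DA} V.~Devadas and H.~Aydin. Coordinated power management of periodic real-time tasks on chip multiprocessors. In \emph{Proc.\ International Green Computing Conference}, 2010.
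\bibitem{GHK} M.~E.~T. Gerards, J.~L. Hurink and J.~Kuper. On the interplay between global DVFS and scheduling tasks with precedence constraints. \emph{IEEE Transactions on Computers}, 64(6), 2015.
\bibitem{GTPJ} A.~Guermouche, N.~Triquenaux, B.~Pradelle and W.~Jalby. Minimizing energy consumption of MPI programs in realistic environment. arXiv:1502.06733, 2015.
\bibitem{Lu} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{MB} A.~Merkel and F.~Bellosa. Memory-aware scheduling for energy efficiency on multicore processors. In \emph{Proc.\ HotPower}, 2008.
\bibitem{PSU} K.~Pruhs, R.~van Stee and P.~Uthaisombut. Speed scaling of tasks with precedence constraints. \emph{Theory of Computing Systems}, 43(1):67--80, 2008.
\bibitem{RL} B.~Rountree, D.~K. Lowenthal, S.~Funk, V.~W. Freeh, B.~R. de~Supinski and M.~Schulz. Bounding energy consumption in large-scale MPI programs. In \emph{Proc.\ SC}, 2007.
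\bibitem{TVKN} C.~Trehan, H.~Vandierendonck, G.~Karakonstantis and D.~S. Nikolopoulos. Energy optimization of memory intensive parallel workloads. arXiv:1605.04111, 2016. Brief announcement in \emph{Proc.\ SPAA}, pages 251--252, 2016.
\bibitem{YCK} C.-Y. Yang, J.-J. Chen and T.-W. Kuo. An approximation algorithm for energy-efficient scheduling on a chip multiprocessor. In \emph{Proc.\ DATE}, 2005.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{Nested}]
For $a\ge0$ define
\[
 R_a(f)=q(\alpha+s)\frac{(1+a)^2f}{1+af},\qquad \Lambda_a=q(\alpha-1)+q(\alpha+s)a,
\]
and $Q_a(f)=f^\alpha+qsf+\Lambda_a-R_a(f)$. Differentiating, and using $(1+ax)^2-x^2(1+a)^2=(1-x)(1+x+2ax)$, we get
\begin{equation}\label{Q}
 Q_a'(x)=W(a),\qquad Q_a(x)-xQ_a'(x)=U(a).
\end{equation}

For the first statement, choose units of frequency and power in which $f_B=1$ and $m'c_1=1$. Then $n'c_1=q$, $c_2=qs$ and $f_A=x$, and the stall time of task $i$ becomes $a_i=\tau_if_B$. Since $H_B'(1)=0$, the numbers $\omega_i=\mu_ir_i'(1)/(q(\alpha+s))$, $i\in B$, sum to $1$. We have $\sum_{i\in B}\mu_ir_i=\sum_{i\in B}\omega_iR_{a_i}$, and Lemma~\ref{Effective} gives $\Lambda=\sum_{i\in B}\omega_i\Lambda_{a_i}$. Therefore
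\[
 H_A=\sum_{i\in B}\omega_iQ_{a_i}-S,
\]
where $S\ne0$ is as in the proof of Theorem~\ref{Range}. By~\eqref{Rates}, $S(x)-xS'(x)=bx^2S'(x)$, where $b$ is a weighted mean of the $a_i$ with $i\in A\setminus B$. From $H_A(x)=H_A'(x)=0$ and~\eqref{Q} we obtain
\[
 \sum_{i\in B}\omega_i\big[U(a_i)-bx^2W(a_i)\big]=0 .
\]
The intermediate value theorem gives the required $a$.

For the converse, put $\lambda=\Lambda_a$ and give the tasks of $B$ equal prices with $\sum_{i\in B}\mu_ir_i=R_a$. Then $H_B(1)=H_B'(1)=0$, so $H_B\ge0$ by convexity. Hence $Q_a(x)=H_B(x)+(1-q)x^\alpha>0$. By~\eqref{Relation} and~\eqref{Q}, $Q_a(x)=x(1+bx)W(a)$, so $W(a)>0$. Give the tasks of $A\setminus B$ equal positive prices with
\[
 S(f)=\sum_{i\in A\setminus B}\mu_ir_i(f)=W(a)\frac{(1+bx)^2f}{1+bf}.
\]
Then $H_A=Q_a-S$ and its derivative both vanish at $x$, so $H_A\ge0$.

We claim that $H_C\ge0$ for every $C\subseteq A$. By~\eqref{Surplus}, $H_C$ is affine in the pair $(|C\cap B|,|C\setminus B|)$. It therefore suffices to check $\emptyset$, $B$, $A$ and $D=A\setminus B$, and only $D$ remains. Write $h_B$ and $h_D$ for the sums of the $h_i$ over $B$ and $D$. Both $h_B(f)/f^\alpha$ and $h_D(f)/f^\alpha$ are decreasing. Since $h_B(1)=H_\emptyset(1)>0$, we have $H_D=H_A+h_B\ge0$ on $[0,1]$. Since $h_D(1)=H_B(1)-H_A(1)\le0$, we have $H_D=H_\emptyset-h_D\ge0$ on $[1,\infty)$. This proves the claim.

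Run $A$ at frequency $x$ and then $B$ at frequency $1$, each for unit time. Let the workloads be the progress made, and let $\tb=2$. By Lemma~\ref{Prices} this execution is jointly optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Platform}]
For $g>0$, let $\xi(g)>0$ be the solution of $G_m(\xi g,\tau)=G_n(g,\tau)$. The function $\xi$ is continuous. By the two parts of Lemma~\ref{Effective}, the frequency vectors that are optimal for some deadline are exactly those on which the $G_k(f_k,\tau)$ with $w_k>0$ have a common value $\Lambda\ge c_3$. So the set of optimal ratios is the interval $\xi([f_n^0,\infty))$, and $\xi(f_n^0)=x_0$. Put
\[
 \Delta(x,g)=\frac{G_m(xg,\tau)-G_n(g,\tau)}{m'c_1g^2}
 =(\alpha-1)(x^\alpha-q)g^{\alpha-2}+\alpha\tau(x^{\alpha+1}-q)g^{\alpha-1}-\beta(1-x^2).
\]
It has the sign of $x-\xi(g)$. Its values at $x=q^{1/\alpha}$ and $x=1$ show that $q^{1/\alpha}<\xi(g)<1$. Its leading term in $g$ shows that $\xi(g)\to x_\infty$ as $g\to\infty$.

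If $\alpha=2$ or $c_2=0$, then $\Delta(x,g)/g^{\alpha-2}$ is affine in $g$. All sublevel and superlevel sets of $\xi$ are then intervals, so $\xi$ is monotone. The endpoints are thus $x_0$ and $x_\infty$.

Now let $\alpha>2$ and $c_2>0$, and let $q^{1/\alpha}<x<1$. We have
\[
 \frac{\partial\Delta}{\partial g}=(\alpha-1)g^{\alpha-3}\big[(\alpha-2)(x^\alpha-q)-\alpha\tau(q-x^{\alpha+1})g\big].
\]
For $x\ge x_\infty$ this is positive. For $x<x_\infty$ it changes from positive to negative at $g=\gamma(x)$. In both cases the set $\{g:\xi(g)\le x\}=\{g:\Delta(x,g)\ge0\}$ is an interval, so $\xi$ is quasiconvex. For $x<x_\infty$,
\[
 \max_{g>0}\Delta(x,g)=(x^\alpha-q)\gamma(x)^{\alpha-2}-\beta(1-x^2).
\]
On $(q^{1/\alpha},x_\infty)$ the right side increases strictly from a negative value to $+\infty$. Its unique zero $x_*$ is therefore the minimum of $\xi$ on $(0,\infty)$, attained at $\gamma(x_*)$. By quasiconvexity, $\xi$ is nonincreasing before this point and nondecreasing after it. Both endpoints of $\xi([f_n^0,\infty))$ follow.

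Finally, $x_0\le x_\infty$ is equivalent to $\Delta(x_\infty,f_n^0)\ge0$. Since $x_\infty^\alpha-q=q(1-x_\infty)/x_\infty$, this is the stated inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Window}]
Let $\Gamma(f)=G_1(f,\min_i\tau_i)$. Since $1\le1'\le m'\le M$, Lemma~\ref{Effective} gives
\begin{equation}\label{Sandwich}
 \Gamma(f_A)\le\Lambda\le M\rho\,\Gamma(f_A)\qquad\text{for every phase }A .
\end{equation}
Some phase has $f_A\ge f^*$, since otherwise the deadline is missed. Also $\Lambda\ge c_3=\Gamma(f^0)$. Hence $\Lambda\ge\Gamma(\hat f)$.

We next show that $\Lambda\le M\rho\,\Gamma(\hat f)$. This is clear if $\lambda=0$. If $\lambda>0$, then $t=\tb$. By Theorem~\ref{ForkJoin}, each section has a task that is active throughout it, and by joint optimality this task makes no surplus progress. If all frequencies exceeded $f^*$, every section $J$ would last less than $\max_{i\in J}cw_i(1/f^*+\tau_i)$, giving $t<\tb$. So some phase has $f_A\le f^*\le\hat f$, and~\eqref{Sandwich} gives the claim.

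Together with~\eqref{Sandwich}, these two bounds show that $\Gamma(f_A)$ and $\Gamma(\hat f)$ differ by a factor of at most $M\rho$ for every phase $A$. Since $\alpha\ge2$, we have $\Gamma(\theta f)\ge\theta^2\Gamma(f)$ for $\theta\ge1$. Hence $f_A$ and $\hat f$ differ by a factor of at most $\sqrt{M\rho}$.
\end{proof}

\end{document}
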